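# BYZANTINE AGENTS THAT LISTEN: THE MINIMAX PRICE OF HIDDEN IDENTITIES AND A PHASE TRANSITION AT HORIZON $N^2$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A team with hidden Byzantine members would like to perform as well as a team that knows who they are. Recent defenses pursue this goal by detecting abnormal behavior. However, a corrupted agent receives instructions like any other, and it can obey them perfectly while passing them to its accomplices. We determine what such agents cost. In every finite Markov game with $N$ agents, at most $k$ attackers and bounded bias span, the known-identity value is attainable over $T$ steps with regret $O\big((k^2T^2\log(eN/k))^{1/3}\big)$. A two-action mean-field game shows that this rate is optimal up to a constant, for horizons up to exponential in $k$. A defense with one score per agent attains it up to a logarithmic factor. We then prove a phase transition for every regular mean-field game. For $1\ll T\ll N^2$, the optimal return per step is that of a team whose plans are public. For $T\gg N^2$, it is that of a team that knows the attackers and keeps its plans from them.

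## 1 INTRODUCTION

Large cooperative systems must keep working when an unknown subset of their agents is hijacked. The Bayesian formulation of this problem (Li et al., 2024) leads to beliefs over as many as $2^N$ subsets. Our starting point is *Belief over Mean Field* (BeMF; Anonymous, 2027), which replaces these beliefs by one risk score per agent, on the principle that attackers matter only through their effect on the population. Its guarantee is stated in terms of detector error, and its own experiments show the detector falling to chance under stealth. Its Proposition 4.2 places the hidden-type value below the known-type value, but does not bound the gap. How large is this gap against unrestricted attackers, and can a scalable defense close it?

The answer depends on what attackers hear as well as on what they do. A team facing an adversary often needs to randomize jointly, for example by concentrating on an unpredictable target. A team that knows the types tells only its cooperative members. A team that does not know them will also tell some attackers. These *spies* can follow every instruction while other attackers exploit what they have heard. BeMF leaves this issue aside: its monitor's belief-weighted field is given to cooperative agents only.

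We analyze both sides of this problem. The defender occasionally splices two independent plans, giving each agent its part of one or the other. The benefit that attackers draw from leakage then appears as a correlation with the spies' parts, whatever the game. The attackers, in turn, can treat their spies as a random sample of the team. By adding noise to what the sample reports, they learn the mean field of the plan and remain untraceable for order $N^2$ steps.

**Contributions.** First, we determine the minimax regret against the known-type value, including its logarithmic factor (Theorems 4.2 and 4.3). The upper bound needs no detectability assumption and is independent of the numbers of states and actions. Second, we give a nearly optimal defense with $O(N)$ overhead per step (Theorem 4.1). Third, for every regular mean-field game we identify the robust value on both sides of $T\asymp N^2$ (Theorem 5.1). Under two nondegeneracy conditions, the total price of hidden identities is $\min\{T,N^2\}$ up to logarithmic factors (Theorem 5.2).

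## 2 RELATED WORK

**Byzantine robustness in MARL.** Li et al. (2024) and Anonymous (2027) infer types from behavior. Manoharan & Pasqualetti (2026) quantify the damage that insiders can do under a stealth constraint. The closest model is that of Sun & Wang (2026). They distinguish attackers who see the whole plan from attackers who see none of it, which gives the two benchmarks used below. They study learning under the first pattern, with an unknown model and unobserved actions. Our attackers see their own part of the plan, and we determine which benchmark applies.

**Teams, roles and leakage.** Guan et al. (2023) study zero-sum games between mean-field teams of known membership. Carminati et al. (2024) define and compute equilibria of hidden-role games. Alon et al. (2013) bound the harm caused by leaking a given number of bits about a mixed strategy. Here the sources of the leak are hidden team members who can be found and cut off.

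**Fingerprinting and adaptive data analysis.** Our scores and arcsine distribution come from Tardos (2008), in the symmetric form of Škorić et al. (2008). Sequential accusation follows Laarhoven et al. (2013) and Steinke & Ullman (2015). Those codes have length quadratic in the coalition size, assume that the coalition's outputs satisfy a marking condition, and do not charge for queries. We must obtain a substitute for that condition from an arbitrary game, where every test can lose reward.

Our attacks use the principle that noisy answers keep a sample representative (Dwork et al., 2015), in its mutual-information form (Bun & Steinke, 2016; Feldman & Steinke, 2018). The sharp upper bound uses posterior sampling and minimax duality, as in Russo & Van Roy (2016) and Lattimore & Szepesvári (2019). The exponent $2/3$ is familiar from partial monitoring, which the latter paper treats.

## 3 PROBLEM FORMULATION

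### 3.1 Byzantine team game

There are $N$ agents, a finite state space $\mathcal X$ and a finite individual action set $\mathcal A$. In state $x$, a joint action $a\in\mathcal A^N$ earns $r(x,a)\in[0,1]$, and the next state has law $P(\cdot\mid x,a)$. The game and the initial state $x_1$ are known to everyone. The return is $J=\mathbb E\sum_{t=1}^T r(x_t,a_t)$.

### 3.2 Threat model

**Assumption 3.1 (Defender's capability).** At step $t$, a trusted monitor sees the transcript $(x_1,u_1,a_1,\dots,x_t)$. Using private randomness, it chooses a *plan* $u_t\in\mathcal A^N$ and sends $u_t^i$ privately to agent $i$. Cooperative agents *obey*, meaning that $a_t^i=u_t^i$.

**Assumption 3.2 (Attacker's capability).** Before play, the attacker chooses a hidden set $B$ with $|B|\le k$, where $k\ge1$. At step $t$, it chooses $a_t^B$ as an arbitrary function of the transcript and of $u_t^B$. Both choices may be randomized, independently of the monitor's randomness.

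The defender knows only the bound $k$, and $k=N$ is allowed.

**Relation to existing formulations.** As in BeMF, the monitor sees states and executed actions. Both sides are stronger than there: defenders may correlate, and attackers pool their instructions before acting. Our lower bounds also cover decentralized and cryptographic protocols. Take $u_t^i$ to be the action output by agent $i$'s program. In our attacks, corrupted agents run that program faithfully and override at most their physical action.

### 3.3 Solution concept

For $h:\mathcal X\to\mathbb R$, put $Q_h(x,a)=r(x,a)+\sum_{x'}P(x'\mid x,a)h(x')$. For a known attacker set $D$, define

$$\Psi_Dh(x)=\max_{\sigma\in\Delta(\mathcal A^{D^c})}\ \min_{b\in\mathcal A^D}\mathbb E_{u\sim\sigma}Q_h(x,u,b),\qquad \Phi_Dh(x)=\max_{u\in\mathcal A^{D^c}}\ \min_{b\in\mathcal A^D}Q_h(x,u,b).$$

The plan is secret under $\Psi_D$ and public under $\Phi_D$.

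**Assumption 3.3 (Bounded span).** For every $D$, there are a number $v(D)$ and a function $h_D:\mathcal X\to[0,H-1]$ with $\Psi_Dh_D=v(D)+h_D$.

This is the usual average-reward optimality equation. Every repeated game satisfies it with $H=1$. The $T$-step known-type value $\Psi_D^T0$ is within $H$ of $Tv(D)$. Hence $v(D)\in[0,1]$, and $v(D)$ is nonincreasing in $D$ because $\Psi_D$ is.

Write $Q_D=Q_{h_D}\in[0,H]$, and fix maximizers $\sigma_D(x)$, so that

$$\mathbb E_{u\sim\sigma_D(x)}Q_D(x,u,b)\ge v(D)+h_D(x)\quad\text{for all }b.\tag{1}$$

**Definition 3.1.** The regret of a defense against an attack, and the robust value with hidden types, are

$$\mathrm{Reg}=T\,\mathbb E\,v(B)-J,\qquad V_T=\sup_{\text{defense}}\ \inf_{\text{attack}}J.$$

## 4 METHOD

### 4.1 Spliced plans

The monitor keeps a set $D$ of distrusted agents, who receive a fixed dummy instruction. A *spliced step* with test rate $\varepsilon$ proceeds as follows.

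1. Draw independent plans $U,U'\sim\sigma_D(x)$.
2. With probability $1-\varepsilon$, send $U$.
3. Otherwise run a *test*. Draw $p\in(0,1)$ with density $1/(\pi\sqrt{p(1-p)})$, and then independent $\xi_i\sim\mathrm{Bernoulli}(p)$. Send agent $i\notin D$ the instruction $U_i$ if $\xi_i=1$, and $U_i'$ otherwise.
4. Observe $a$ and compute $Y=\big(Q_D(x,U',a^D)-Q_D(x,U,a^D)\big)/H\in[-1,1]$.

In a test, agent $i\notin D$ receives the evidence

$$g_i=Yz_i,\qquad z_i=\frac{\xi_i-p}{\sqrt{p(1-p)}}.$$

In all other cases $g_i=0$.

Condition on a deterministic attack and on the monitor's past, including $D$. Define the *leak* as $\ell=\mathbb E[Y\mid\text{no test}]$. It measures how much better the distrusted agents counter the real plan than an independent copy.

**Proposition 4.1 (Leakage produces evidence).** *Under this conditioning:*

*(a)* $\mathbb E[v(D)+h_D(x)-Q_D(x,a)]\le H\big(\ell+2\varepsilon+\Pr(\text{some }i\notin D\text{ disobeys})\big)$.

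*(b)* $\mathbb E[g_i^2\mid\text{test}]\le1$ *for all $i$, and* $\mathbb E[g_i\mid\text{test}]=0$ *for $i\notin B$.*

*(c)* $\mathbb E\sum_{i\in B}g_i=2\varepsilon\ell/\pi$.

*Proof sketch.* As $p$ goes from $0$ to $1$, the mean of $Y$ goes from $-\ell$ to $\ell$. Only the instructions sent to $B$ can cause this change. See Appendix A.1.

### 4.2 Tracing and deployment

**Algorithm 1** has parameters $\varepsilon,\eta,\Lambda$. Start with $D=\emptyset$ and scores $Z_i=0$, and repeat:

1. Play a spliced step.
2. If it was a test, add $\eta g_i-\eta^2(g_i^2+1)/2$ to $Z_i$ for every $i\notin D$.
3. Add to $D$ every agent that disobeyed or has $Z_i\ge\Lambda$.

Each step uses two samples of the known-type policy, two evaluations of its critic, and $O(N)$ further operations.

**Theorem 4.1 (One score per agent).** *Under Assumption 3.3, Algorithm 1, with parameters depending only on $N,k,T$, satisfies against every attack*

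$$\mathrm{Reg}\le 11H\big(k^2T^2\ln(2NT)\big)^{1/3}.$$

*Proof sketch.* Cooperative scores rarely reach $\Lambda$. Leakage raises the attackers' scores, whose sum is capped. See Appendix A.2.

### 4.3 The minimax rate

Let $R^\star=\big(k^2T^2\ln(eN/k)\big)^{1/3}$.

**Theorem 4.2 (Sharp upper bound).** *Under Assumption 3.3, some defense has $\mathrm{Reg}\le15HR^\star$ against every attack.*

*Proof sketch.* Against a prior over attacks, sample $D$ from the posterior and charge leakage to the entropies of the individual types. Then apply the minimax theorem. See Appendix A.3.

**Theorem 4.3 (Matching lower bound).** *Let $100\le k\le N/150$ and $T\le(N/k)^{k/80}$. There are a repeated game with two actions, whose reward depends only on the action mean field, and an attack against which every defense has*

$$\mathrm{Reg}\ge\min\{T,R^\star\}/250.$$

*Proof sketch.* The attackers exploit their spies only slightly. Plans that reveal anything about the spies earn no reward, except with small probability. See Appendix B.2.

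Regret never exceeds $T$, so in this range the minimax rate for bounded $H$ is $\Theta(\min\{T,R^\star\})$. For large $N$ and $k>N/150$, using only $\lfloor N/150\rfloor$ attackers gives the same order, for horizons up to exponential in $N$.

## 5 MEAN-FIELD GAMES

**Definition 5.1.** A *regular mean-field game* has $\mathcal X=\mathcal S^N$, with $r$ and $P$ invariant under relabeling of the agents. In addition, for constants $\lambda>0$ and $\rho<1$:

- changing one agent's state or action changes $r$ by at most $\lambda/N$;
- changing one agent's state moves the next-state law by at most $\rho$, and changing its action moves it by at most $\lambda$, in Wasserstein distance for the Hamming metric.

Repeated games with Lipschitz mean-field rewards are regular. So are finite BeMF dynamics $P(s'\mid s,a,\mu,\nu)$ with Lipschitz rewards and kernels, provided the kernel's total-variation Lipschitz constants in $s$ and $\mu$ sum to less than one.

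Put $H=1+\lambda/(1-\rho)$, $L=\lambda H$, $d=|\mathcal S||\mathcal A|$ and $C=(3d+2)L$. Lemma C.1 shows that Assumption 3.3 holds for both $\Psi_D$ and $\Phi_D$. By symmetry, their values per step depend only on $j=|D|$. We call them the *secret-plan value* $v_j$ and the *public-plan value* $w_j\le v_j$.

### 5.1 Results

**Theorem 5.1 (Phase transition).** *For every regular mean-field game, $1\le k<N$ and $T\ge1$,*

$$-2(L+H)\sqrt T\ \le\ V_T-Tw_k\ \le\ H+CT\,(T/N^2)^{1/6},\tag{2}$$

$$-15H(NT)^{2/3}\ \le\ V_T-Tv_k\ \le\ H.\tag{3}$$

*Consequently, along any sequence of such games with fixed $d,\lambda,\rho$,*

$$V_T/T=\begin{cases}w_k+o(1)&\text{if }T\to\infty\text{ and }T/N^2\to0,\\ v_k+o(1)&\text{if }T/N^2\to\infty.\end{cases}$$

*Proof sketch.* When $T\ll N^2$, a noisy average over $o(N)$ random spies estimates the mean field of each plan, whatever the defense does. The other attackers respond to this estimate. Theorem 4.2 handles long horizons. See Appendix C.2.

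**Theorem 5.2 (Total price of hidden identities).** *In the same setting, let $\Delta=v_k-w_k$. Then*

$$Tv_k-V_T\ge\frac\Delta2\min\Big\{T,\ \big\lfloor(\Delta/2C)^6N^2\big\rfloor\Big\}-2H.$$

*If $v_j-v_k\ge\kappa(k-j)/N$ for some $\kappa>0$ and all $j\le k$, then also*

$$Tv_k-V_T\le 80H^3\kappa^{-2}N^2\ln(2N^2T)\log_2(2k)+H(2k+2).$$

*Proof sketch.* For the lower bound, spy first and then attack openly. For the upper bound, the surplus from attackers who still obey pays for the tests. See Appendix C.3.

### 5.2 Discussions

**Concentrating fire.** Let each agent choose a target $a^i\in\{\pm1\}$, and let $r=|\sum_ia^i|/N$. For $j<N/2$, a common secret coin earns $1-j/N$, and attackers who split evenly prevent more. Against a public plan, attackers oppose the majority. Thus $v_j=1-j/N$ and $w_j=1-2j/N$.

With $k=\beta N$ and fixed $\beta\in(0,1/2)$, hidden identities therefore double the damage throughout $1\ll T\ll N^2$. Once $T\ge N^2$, their total price is $N^2$ up to logarithmic factors.

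**When only the fraction matters.** Theorem 5.1 supports the mean-field principle below horizon $N^2$: a public-plan defense that only counts out disobedient agents is asymptotically optimal. Beyond that horizon, finding obedient spies is worth $\Delta$ per step. The limits $N\to\infty$ and $T\to\infty$ therefore fail to commute when $\Delta$ stays positive.

**Exact Bayesian inference.** The lower bounds allow unlimited computation. In the range of Theorem 4.3, a posterior over all subsets improves the worst-case regret of Algorithm 1 by at most a factor $O(\log^{1/3}(NT))$ when $H$ is bounded.

## 6 CONCLUSION

Hidden Byzantine agents deprive a team of secrecy. We found the minimax cost of restoring it and showed that regular mean-field teams need a horizon of order $N^2$ to do so. Our defenses assume a fixed coalition, observed actions, and access to the known-type solution. The defense of Theorem 4.2 comes from duality and is not claimed to be efficient. The optimal dependence on $H$, and the exact value when $T/N^2$ tends to a positive constant, remain open.

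# APPENDIX

## A PROOFS OF THE DEFENSE GUARANTEES

It suffices to treat deterministic attacks, since the others are mixtures of them.

### A.1 Proof of Proposition 4.1

(a) Without a test, $a^D$ is independent of $U'$. So (1) gives $\mathbb E\,Q_D(x,U',a^D)\ge v(D)+h_D(x)$. Also $a=(U,a^D)$ unless an agent outside $D$ disobeys. Given no test, the left side of (a) is thus at most $H\ell+H\Pr(\text{disobedience outside }D\mid\text{no test})$. Given a test, it is at most $H$, by (1). Average the two cases and use $(1-\varepsilon)\ell\le\ell+\varepsilon$.

(b) Given $p$, each $z_i$ has mean zero and variance one. In a test, $Y$ is a function of $(U,U',\xi_{B\setminus D})$. For $i\notin B$, it is therefore independent of $z_i$ given $p$. Both claims follow, since $|Y|\le1$.

(c) Let $F(\xi_{B\setminus D})$ be the mean of $Y$ in a test with $\xi$ fixed. Let $f(p)$ be the mean of $F$ under independent $\mathrm{Bernoulli}(p)$ coordinates. Then $f(1)=\ell$, and exchanging $U$ and $U'$ gives $f(0)=-\ell$. Differentiating the product measure yields

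$$f'(p)=\mathbb E_p\Big[F\sum_{i\in B\setminus D}\frac{\xi_i-p}{p(1-p)}\Big].$$

Hence

$$\mathbb E\Big[\sum_{i\in B}g_i\ \Big|\ \text{test}\Big]=\int_0^1\frac{f'(p)\sqrt{p(1-p)}}{\pi\sqrt{p(1-p)}}\,dp=\frac{2\ell}{\pi}.\qquad\square$$

**Summing over steps.** Consider spliced steps with sets $D_t$ and rates $\varepsilon_t$ chosen before each step. Let $K$ count the maximal intervals on which $D_t$ is constant. Let $M$ count the steps at which an agent outside $D_t$ disobeys. In expectation, $v(D_t)-r(x_t,a_t)$ equals the left side of (a) plus $h_{D_t}(x_{t+1})-h_{D_t}(x_t)$. These differences telescope on each interval, so

$$\mathbb E\sum_tv(D_t)-J\le H\,\mathbb E\Big[K+M+\sum_t(2\varepsilon_t+\ell_t)\Big].\tag{4}$$

### A.2 Proof of Theorem 4.1

Put $\Gamma=\ln(2NT)$ and $R=(k^2T^2\Gamma)^{1/3}$. We may assume $11R<T$, which implies $\Gamma\ge1$ and $R\ge k^2\Gamma\ge k$. Choose

$$\varepsilon=R/T,\qquad\eta=\sqrt{\Gamma/R},\qquad\Lambda=\ln(NT).$$

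*Cooperative agents.* For all real $y$, we have $e^{y-y^2/2}\le1+y+y^2/2$. This follows from $\ln(1+y)\ge y-y^2/2$ when $y\ge0$, and from $e^y\le1+y+y^2/2$ when $y\le0$. By Proposition 4.1(b), a test multiplies $e^{Z_i}$, for $i\notin B\cup D$, by a factor of mean at most $(1+\eta^2/2)e^{-\eta^2/2}\le1$.

So $e^{Z_i}$ is a nonnegative supermartingale for $i\notin B$. By the maximal inequality, the probability that any cooperative agent enters $D$ is at most $Ne^{-\Lambda}=1/T$. Outside that event, $v(D_t)\ge v(B)$ and $K\le k+1$. Therefore

$$Tv(B)-\mathbb E\sum_tv(D_t)\le1,\qquad\mathbb EK\le k+2.$$

Also $M\le k$, because a disobedient agent enters $D$ at once.

*Attackers.* By Proposition 4.1(b) and (c), the conditional mean increase of $\sum_{i\in B}Z_i$ at step $t$ is at least

$$\varepsilon\eta\big(2\ell_t/\pi-\eta|B\setminus D_t|\big).\tag{5}$$

A score changes only while it is below $\Lambda$, and it rises by at most $1/2$ at a time. Hence $Z_i\le\Gamma$ always. Summing (5) gives

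$$\mathbb E\sum_t\ell_t\le\frac\pi2\Big(\frac{k\Gamma}{\varepsilon\eta}+\eta kT\Big)=\pi R.$$

By (4), $\mathrm{Reg}\le H(2k+3+2R+\pi R)\le11HR$. $\square$

### A.3 Proof of Theorem 4.2

There are finitely many deterministic attacks and defenses. By the minimax theorem for the payoff $Tv(B)-J$, it suffices to bound the expected regret when the attack is drawn from a known prior.

Put $\Gamma=\ln(eN/k)$. We may assume $R^\star\le T$. Let $n=\lceil T/R^\star\rceil\le T$ and $\varepsilon=1/n$. Divide time into at most $2T/n$ blocks of length at most $n$. At the start of each block, use fresh randomness to draw $D$ from the posterior law of $B$. Play spliced steps with this $D$ throughout the block.

Then $\mathbb Ev(D_t)=\mathbb Ev(B)$ and $K\le2T/n$. An agent that disobeys belongs to $D$ in all later blocks, so $M\le kn$. It remains to bound the leak.

*One block.* Condition on everything the monitor knows before drawing $D$. Define

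- $\theta_i=\mathbf 1\{i\in B\}$ and $q_i=\Pr(\theta_i=1)$;
- $G_i$, the sum of $g_i$ over the block, and $m_i=\mathbb E[G_i\mid\theta_i=1]$, with $m_i=0$ if $q_i=0$;
- $I_i$, the mutual information between $\theta_i$ and all that the monitor draws or sees in the block.

We claim that

$$q_im_i^2\le8I_i.\tag{6}$$

If $q_i=1$, then $i\in D$ and $m_i=0$. So assume $0<q_i<1$. Let $P_0,P_1$ be the laws of the block's data given $\theta_i=0,1$, and let $\bar P$ be their mixture. By Proposition 4.1(b), $G_i$ has means $0$, $m_i$ and $q_im_i$ under these three laws.

We have $|G_i|\le\mathbf 1\{i\notin D\}\sum_t\mathbf 1\{\text{test at }t\}|z_{t,i}|$. The summands are independent of each other, of $D$ and of the attack. Their first and second moments are at most $\varepsilon$. Moreover $D$ is independent of $\theta_i$. Under each of the three laws, therefore,

$$\mathbb EG_i^2\le(1-q_i)(n\varepsilon+n^2\varepsilon^2)=2(1-q_i).$$

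For any laws $P,P'$, Cauchy–Schwarz and $\int(\sqrt{dP}-\sqrt{dP'})^2\le\mathrm{KL}(P\|P')$ give

$$(\mathbb E_PG-\mathbb E_{P'}G)^2\le2(\mathbb E_PG^2+\mathbb E_{P'}G^2)\,\mathrm{KL}(P\|P').$$

Applying this to $(P_1,\bar P)$ and $(P_0,\bar P)$, we obtain

$$q_i(1-q_i)m_i^2\le8q_i\,\mathrm{KL}(P_1\|\bar P),\qquad q_i^2m_i^2\le8(1-q_i)\,\mathrm{KL}(P_0\|\bar P).$$

Their sum is (6). Since $\sum_iq_i\le k$, it follows that

$$\mathbb E\sum_{i\in B}G_i=\sum_iq_im_i\le\Big(8k\sum_iI_i\Big)^{1/2}.$$

*All blocks.* By the chain rule, the expected sum of $I_i$ over the blocks is at most the prior entropy of $\theta_i$. The entropy of $\mathrm{Bernoulli}(q)$ is at most $q\ln(e/q)$, which is concave and increasing on $[0,1]$. These entropies therefore sum to at most $k\Gamma$. Proposition 4.1(c) and Cauchy–Schwarz now give

$$\frac{2}{\pi n}\,\mathbb E\sum_t\ell_t\le\big(8k\cdot(2T/n)\cdot k\Gamma\big)^{1/2},$$

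that is, $\mathbb E\sum_t\ell_t\le2\pi k\sqrt{nT\Gamma}$.

Finally, $T/n\le R^\star$ and $kn\le k\sqrt{nT\Gamma}\le\sqrt2R^\star$. By (4), the expected regret is at most $H(4+\sqrt2+2\sqrt2\pi)R^\star\le15HR^\star$. $\square$

## B PROOF OF THE MINIMAX LOWER BOUND

The attacks here and in Appendix C do not depend on the defense. When analyzing them, we may therefore fix the monitor's randomness.

### B.1 An information bound

The following lemma is standard (see Feldman & Steinke, 2018).

**Lemma B.1.** *Let $W=(W_1,\dots,W_m)$ have independent coordinates. Suppose the conditional laws of $\Pi$, given any two values of $W$ differing in one coordinate, have KL divergence at most $\alpha$. Then $I(W;\Pi)\le m\alpha$.*

*Proof.* The chain rule and independence give $I(W;\Pi)=\sum_jI(W_j;\Pi\mid W_{<j})\le\sum_jI(W_j;\Pi\mid W_{-j})$. Each term is at most $\alpha$, by convexity of KL divergence. $\square$

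### B.2 Proof of Theorem 4.3

*The game.* Let $m=\lfloor k/4\rfloor$, so that $m\ge\max\{25,k/5\}$. The actions are $\pm1$. Let $n_{\min}$ be the number of agents playing the less popular action. The reward is $1$ if $n_{\min}\le2m$, is $0$ if $n_{\min}\ge3m$, and is linear in between.

If $|B|\le4m$, one of the two actions is played by at most $2m$ attackers. Cooperative agents following a common fair coin choose the other action with probability $1/2$. Hence $v(B)\ge1/2$.

*The attack.* Set

$$\delta=\min\Big\{\frac12,\ \frac1{18}\Big(\frac{m^2\ln(N/k)}T\Big)^{1/3}\Big\}.$$

The first $3m$ agents are *active*. Spies $W_1,\dots,W_m$ are drawn independently and uniformly from the other $N-3m$ agents, and they always obey. Let $\bar u_t=m^{-1}\sum_ju_t^{W_j}$, and let $\varphi(y)$ be $2y$ clipped to $[-1,1]$. All active agents play the same random sign $b_t$, with conditional mean $-\delta\varphi(\bar u_t)$.

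*Three kinds of step.* Call a step *split* if each sign is sent to at least $3m$ non-active agents. Its reward is zero. At any other step, the non-active agents have a majority instruction $s_t$ and a minority of size less than $3m$. The reward is then zero unless $b_t=s_t$.

Call such a step a *hit* if more than $m/4$ of the $W_j$ lie in the minority, and *quiet* otherwise. At a quiet step, $\varphi(\bar u_t)=s_t$. The conditional mean of $1/2-r$ is therefore at least $1/2$ at a split step, $\delta/2$ at a quiet step, and $-\delta/2$ at a hit.

Let $E$ be the event that some hit is preceded by at most $2\delta T$ split steps. Outside $E$, either there are more than $2\delta T$ split steps or there are no hits. In both cases the stepwise lower bounds sum to at least $\delta T/2$. On $E$ they sum to at least $-\delta T/2$. Thus

$$\mathrm{Reg}\ge\tfrac12\delta T\,\big(1-2\Pr(E)\big).\tag{7}$$

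*An auxiliary process.* Change the mean of $b_t$ to $-\delta s_t$ at every non-split step, and to zero at every split step after the first $\lfloor2\delta T\rfloor$. The two processes agree until the first plan that is a hit or an excess split. That plan decides $E$, so $\Pr(E)$ is unchanged.

Let $\Pi$ be the auxiliary transcript. Its conditional laws depend on $W$ at no more than $2\delta T$ steps. At each of them, changing one $W_j$ changes $\Pr(b_t=1)\in[1/4,3/4]$ by at most $2\delta/m$. The resulting divergence is at most $(2\delta/m)^2/(3/16)\le22\delta^2/m^2$. The KL chain rule and Lemma B.1 give

$$I(W;\Pi)\le44\delta^3T/m.$$

Let $p_0$ be the probability of $E$ when $W$ and $\Pi$ are drawn independently from their marginals. Each $W_j$ then lies in a given minority with probability at most $q=3m/(N-3m)$. Since $N\ge150k$, we have $16q\le\sqrt{k/N}$. A union bound gives

$$p_0\le T\,2^mq^{m/4}\le T(k/N)^{m/8}\le(k/N)^{m/16}.$$

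By data processing, $I(W;\Pi)\ge\Pr(E)\ln(1/p_0)-\ln2$. Hence

$$\Pr(E)\le\frac{704\,\delta^3T}{m^2\ln(N/k)}+\frac{16\ln2}{m\ln(N/k)}\le\frac18+\frac18.$$

By (7), $\mathrm{Reg}\ge\delta T/4$. The stated constant follows from $m\ge k/5$ and $\ln(eN/k)\le1.2\ln(N/k)$. $\square$

## C PROOFS FOR MEAN-FIELD GAMES

### C.1 Regularity

**Lemma C.1.** *In a regular mean-field game, Assumption 3.3 holds with $H=1+\lambda/(1-\rho)$. It also holds with $\Phi_D$ in place of $\Psi_D$. In each case $h$ can be chosen invariant under relabelings that preserve $D$, and such that changing one action changes $Q_h$ by at most $L/N$.*

*Proof.* Put $c=\lambda/(N(1-\rho))$. Consider the invariant functions with $h(x_1)=0$ that change by at most $c$ when one agent's state changes. They form a compact convex set. For such an $h$, changing one state changes $Q_h$ by at most $\lambda/N+\rho c=c$. Changing one action changes $Q_h$ by at most $\lambda/N+\lambda c=L/N$.

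Maxima, minima and averages preserve the first bound. The continuous map $h\mapsto\Psi_Dh-\Psi_Dh(x_1)$ therefore preserves the set, and Brouwer's theorem gives a fixed point. Its span is at most $Nc=H-1$, so we may subtract its minimum. The argument for $\Phi_D$ is identical. $\square$

### C.2 Proof of Theorem 5.1

*The bounds in (3).* The lower bound follows from Theorem 4.2, because $v(B)\ge v_k$ and $k^2\ln(eN/k)\le N^2$. For the upper bound, fix $B$ of size $k$. Its members ignore their instructions and play a minimax mixed action in the matrix game defining $\Psi_Bh_B(x_t)$. The conditional mean of $Q_B(x_t,a_t)$ is then at most $v_k+h_B(x_t)$. Summing gives $J\le Tv_k+H$.

*The lower bound in (2).* Start with $D=\emptyset$, and always send a maximizing plan for the optimality equation of $\Phi_D$. Whenever more than $N/\sqrt T$ agents outside $D$ have been seen to disobey, add them all to $D$. Then $D\subseteq B$, and there are at most $\sqrt T$ updates.

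At each step, the disobedient agents outside $D$ consist of at most $N/\sqrt T$ earlier offenders and some first offenders. The latter number at most $N$ over the whole play. By Lemma C.1, disobedience costs at most $L(\sqrt T+1)$ in total. Telescoping between updates costs at most $H(\sqrt T+1)$. Since $w_{|D|}\ge w_k$, the bound follows.

*The upper bound in (2).* Fix a set $B_0$ of size $k$. Take $h$ from Lemma C.1 with $\Phi_{B_0}h=w_k+h$. For every plan $u$ on $B_0^c$, there is a response $b$ with

$$Q_h(x,u,b)\le w_k+h(x).\tag{8}$$

Put $\tau=(T/N^2)^{1/6}$ and $m=\lceil N\tau\rceil\le2N\tau$. If $m>k$, then (8) and Lemma C.1 give $Q_h(x,a)\le w_k+h(x)+2L\tau$ for every $a$. Summing proves the bound without any attack. So assume $m\le k$.

Corrupt $k-m$ fixed members of $B_0$ as active agents. Also corrupt spies $W_1,\dots,W_m$, drawn independently and uniformly from $B_0^c$. The spies always obey. Let $y_t\in\mathbb R^d$ be the empirical law of $(x_t^i,u_t^i)$ over $i\notin B_0$. Let $\bar y_t$ be the corresponding law over $W_1,\dots,W_m$. The attackers compute

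$$\hat y_t=\bar y_t+\varsigma\,\zeta_t,\qquad\varsigma^2=\sqrt T/m\le\tau^2,$$

where the $\zeta_t$ are independent standard Gaussian vectors. They choose a plan $\hat u_t$ on $B_0^c$ whose state–action law at $x_t$ is closest to $\hat y_t$ in $\ell_1$. The active agents play their coordinates of the response (8) to $\hat u_t$.

The state–action law of $\hat u_t$ is within $2\|\hat y_t-y_t\|_1$ of $y_t$. After relabeling agents of $B_0^c$ that have equal states, $\hat u_t$ therefore differs from the true plan on $B_0^c$ in at most $N\|\hat y_t-y_t\|_1$ coordinates. This relabeling preserves $Q_h$. The $m$ uncorrupted members of $B_0$ account for at most $m$ further differences. Hence

$$Q_h(x_t,a_t)\le w_k+h(x_t)+L\big(\|\hat y_t-y_t\|_1+2\tau\big).\tag{9}$$

It remains to show that the sample stays accurate although the plans adapt. Let $\Pi$ be the transcript together with all the $\hat y_t$. Because the spies obey, $W$ enters its conditional laws only through the $\hat y_t$. Changing one $W_j$ moves $\bar y_t$ by at most $\sqrt2/m$ in Euclidean norm. This contributes at most $1/(m\varsigma)^2$ to the KL divergence at each step. By Lemma B.1,

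$$I(W;\Pi)\le T/(m\varsigma^2)=\sqrt T.$$

Let $X$ be one coordinate of $\bar y_t-y_t$, viewed as a function of $(W,\Pi)$. If $W$ and $\Pi$ were independent, Hoeffding's inequality would give $\Pr(|X|>s)\le2e^{-2ms^2}$, and hence $\mathbb Ee^{mX^2}\le3$. Under their true joint law, the Donsker–Varadhan inequality therefore gives

$$m\,\mathbb EX^2\le I(W;\Pi)+\ln3\le4\sqrt T.$$

So $\mathbb E|X|\le2\varsigma$, and $\mathbb E\|\hat y_t-y_t\|_1\le3d\tau$. Summing (9) yields $J\le Tw_k+H+CT\tau$. $\square$

### C.3 Proof of Theorem 5.2

*Lower bound.* Let $T_0$ be the minimum in the statement. If $T_0=0$, use (3). Otherwise run the preceding attack with horizon $T_0$, padding $B$ to size $k$ with obedient agents whose instructions are ignored. By the choice of $T_0$, these steps earn at most $T_0(w_k+\Delta/2)+H$. Afterwards all of $B$ plays the attack used for (3), and the remaining steps earn at most $(T-T_0)v_k+H$. Adding the two bounds proves the claim.

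*Upper bound.* Put $\gamma=\kappa/(NH)$, $\Lambda=\ln(N^2T)$ and $\Gamma=\ln(2N^2T)$. Run Algorithm 1 in phases. At the start of a phase, let $m=k-|D|\ge1$, reset all scores to zero, and set

$$\varepsilon=\gamma m/8,\qquad\eta=\gamma/(2\pi).$$

Here $\varepsilon\le1$, because $\kappa k/N\le v_0-v_k\le1$. End the phase when $k-|D|\le m/2$. Once $|D|\ge k$, stop testing.

There are at most $\log_2(2k)\le N$ phases. As in Appendix A.2, the probability that any cooperative agent enters $D$ is at most $N^2e^{-\Lambda}=1/T$. The steps after such an error cost at most one in expectation. We may thus restrict all sums to steps with $D_t\subseteq B$. For a fixed attack, this condition is decided before step $t$, so the argument for (4) still applies.

At such a step within a phase, $|B\setminus D_t|\le m$ and $v(D_t)-v_k\ge H\gamma m/2$. Therefore

$$v_k-v(D_t)+H(\ell_t+2\varepsilon)\le H(\ell_t-\gamma m/4).\tag{10}$$

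By (5), the mean increase of the attackers' total score is at least

$$\frac{\gamma^2m}{8\pi^2}\,(\ell_t-\gamma m/4).$$

That total is at most $m\Gamma$ throughout the phase. Conditional on the start of the phase, the right side of (10) thus has expected sum at most $8\pi^2H\Gamma/\gamma^2$.

After the last phase, $D_t\subseteq B$ forces $D_t=B$ and $|B|=k$. Then $\ell_t=0$, and the left side of (10) vanishes. Finally, $K+M\le2k+1$ on the steps considered. Altogether,

$$Tv_k-J\le8\pi^2H\Gamma\gamma^{-2}\log_2(2k)+H(2k+1)+1,$$

which implies the stated bound. $\square$
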